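\documentclass[5p,times]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newtheorem*{boundtheorem}{Theorem}

\journal{arxiv.org}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Bound Theorem for\\ Precomputed Dominant Resource Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dominant Resource Fairness (DRF), in its original discrete form, repeatedly grants one task to a user with the smallest allocated dominant share, and stops at the first task that does not fit. Metin's Precomputed Dominant Resource Fairness (PDRF) replaces this loop with a formula. The Bound Theorem for PDRF states that the PDRF task count of user $i$, minus her DRF task count, lies between $-1$ and $\lceil ds^*/ds_i\rceil-1$, where $ds_i>0$ is the dominant share of one of her tasks and $ds^*$ is the largest such share. We give a short, self-contained proof, valid for every tie-breaking policy. Each bound comes from comparing two users at a single step of DRF, so neither the share invariant of the original proof nor its estimate on the blocking resource is needed. We also give a single-resource example, for every ratio $ds^*/ds_i>1$, in which both bounds are attained when ties favour the larger dominant share.
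\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{introduction}

Dominant Resource Fairness (DRF) divides several resources, such as processors and memory, among users whose tasks consume them in different proportions \cite{ghodsi}. It measures each user by the largest fraction of any resource that she holds, and always serves a user who is furthest behind. Since tasks are granted one at a time, the loop is long when capacities are large relative to demands.

Precomputed Dominant Resource Fairness (PDRF), due to Metin \cite{metin}, avoids the loop by solving the problem for divisible tasks and rounding down. The main theorem of that study, the Bound Theorem, limits the difference between the two allocations. Its proof examines the moment at which DRF stops, and estimates the consumption of the resource that caused the stop.

In the present study we prove the same theorem, under the same assumptions, by examining a different moment. The PDRF allocation is feasible, so DRF cannot stop until it has selected some user who already holds her PDRF count. That user is within one task of her divisible share, and, having been selected, she is the one furthest behind. This gives the upper bound. The lower bound follows just as directly from the fact that there is no room for every user to exceed her PDRF count.

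Section \ref{related} reviews earlier work and the origins of the ideas we use. Section \ref{models} defines the two algorithms. Section \ref{mathematics} proves the theorem and gives the example. Section \ref{discussion} compares the proof with the original and examines its assumptions, and Section \ref{conclusion} concludes.

\section{Related Work}
\label{related}

DRF was introduced by Ghodsi and colleagues \cite{ghodsi}. Parkes and colleagues \cite{parkes} analysed its divisible form, including the closed formula for the common dominant share on which PDRF rests.

The closest work is \cite{metin}. The theorem, the notation and the feasibility argument for PDRF used below all come from that study. It also shows that the difference between the allocations has no constant upper bound, by a two-resource example in which the difference is asymptotically one third of the bound. A sequel on dynamic allocation \cite{metindynamic} quotes the theorem from \cite{metin}. We know of no other proof of it.

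The selection rule of DRF is much older than DRF. In apportionment, it is the rule of Adams's method of smallest divisors, with $1/ds_i$ in the role of a population \cite{balinski}. That method never gives a state more than its quota rounded up, and our proof of the lower bound adapts the familiar pigeonhole argument for this fact. Reitzig and Wild \cite{reitzig} bound the final level of a divisor method from both sides by summing rounding errors over all parties, which is nearer in spirit to the proof in \cite{metin}.

Finally, serving the worst-off party is known in operations research as marginal allocation. Jacobsen \cite{jacobsen} showed that it solves a class of discrete min-max problems with one constraint; see also \cite{ibaraki}. Our proof of the upper bound is the usual comparison of such a greedy rule with a feasible competitor. Neither technique is ours. What we add is the observation that, with PDRF as the competitor, they yield the whole Bound Theorem. No cited result is assumed in the proof.

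\section{Related Models}
\label{models}

There are $n\geq1$ users and $m$ resources. Resource $j$ has capacity $r_j>0$, and one task of user $i$ needs $d_{ij}\geq0$ units of it. As in \cite{metin}, individual demands may vanish, but no user's demand vector is zero. The dominant shares are
\[
ds_i=\max_j\frac{d_{ij}}{r_j}>0,\qquad ds^*=\max_i ds_i.
\]
A nonnegative vector $y$ of task counts is \textit{feasible} if
\[
C_j(y):=\sum_{i=1}^n y_i\, d_{ij}\leq r_j\quad\text{for every } j.
\]
We compare vectors coordinate by coordinate. If $y$ is feasible and $0\leq y'\leq y$, then $y'$ is feasible too.

\subsection{Dominant Resource Fairness}
\label{drf}

DRF keeps a vector $a$ of task counts, initially zero. At each \textit{step} it selects a user $u$ such that
\begin{equation}
a_u\, ds_u\leq a_i\, ds_i\quad\text{for every user } i,
\label{selection}
\end{equation}
with ties broken arbitrarily. If adding $1$ to $a_u$ leaves $a$ feasible, it does so and continues. Otherwise it stops and returns $g=a$. This unsuccessful attempt also counts as a step.

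DRF does stop, since only finitely many integer vectors are feasible. At every step, $a$ is feasible and $a\leq g$.

\subsection{Precomputed Dominant Resource Fairness}
\label{pdrf}

PDRF computes
\[
T_j=\sum_{i=1}^n\frac{d_{ij}}{ds_i},\qquad
\lambda=\min_{j:\,T_j>0}\frac{r_j}{T_j},\qquad
x_i=\frac{\lambda}{ds_i},
\]
and gives $p_i=\floor{x_i}$ tasks to user $i$. By the definition of the floor,
\begin{equation}
p_i\, ds_i\leq\lambda<(p_u+1)\, ds_u\quad\text{for all users } i,u.
\label{rounding}
\end{equation}

\section{Bounds for PDRF}
\label{mathematics}

\subsection{Feasibility of PDRF}
\label{feasibility}

Write $p+\mathbf{1}$ for the vector with entries $p_i+1$. Then
\begin{equation}
p\text{ is feasible, and }p+\mathbf{1}\text{ is not.}
\label{fits}
\end{equation}
Indeed, $C_j(x)=\lambda T_j\leq r_j$ for every $j$, so $p\leq x$ is feasible. A resource that attains the minimum defining $\lambda$ is used in full by $x$. It is therefore overdrawn by $p+\mathbf{1}$, which exceeds $x$ in every coordinate.

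\subsection{Bound Theorem}
\label{bounds}

\begin{boundtheorem}[Metin \cite{metin}]
In the model of Section \ref{models}, for every tie-breaking policy and every user $i$,
\[
\boxed{-1\leq p_i-g_i\leq\ceil*{\frac{ds^*}{ds_i}}-1.}
\]
\end{boundtheorem}

\begin{proof}
\textit{Lower bound.} At any step, $a$ is feasible and $p+\mathbf{1}$ is not, so some user $v$ has $a_v\leq p_v$. By \eqref{selection} and \eqref{rounding}, the selected user $u$ satisfies
\[
a_u\, ds_u\leq a_v\, ds_v\leq p_v\, ds_v<(p_u+1)\, ds_u.
\]
Thus no user $u$ is selected once she holds $p_u+1$ tasks, and so $g\leq p+\mathbf{1}$.

\textit{Upper bound.} At some step, the selected user $u$ has $a_u\geq p_u$. Otherwise every attempted allocation would be at most $p$, hence feasible, and DRF would never stop. At that step, \eqref{selection} and \eqref{rounding} give, for every user $i$,
\[
g_i\, ds_i\geq a_i\, ds_i\geq a_u\, ds_u\geq p_u\, ds_u>p_i\, ds_i-ds_u.
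\]
Hence $p_i-g_i<ds_u/ds_i\leq ds^*/ds_i$. Since $p_i-g_i$ is an integer, it is at most $\ceil{ds^*/ds_i}-1$.
\end{proof}

\subsection{Attaining the Bounds}
\label{tight}

One resource is enough to show that the bounds cannot be improved. Fix a real number $\rho>1$ and put $c=\ceil{\rho}-1$, so that $1\leq c<\rho$. Choose a positive integer $N$ large enough that
\[
r:=(N+1)\,c<N\rho.
\]
Take a single resource of capacity $r$, a user A with demand $1$, and $N$ large users with demand $\rho$ each. Then $ds^*/ds_A=\rho$ and $\lambda=1/(N+1)$. PDRF gives $c$ tasks to A and $\floor{c/\rho}=0$ tasks to each large user.

Since $r<N\rho$, at every step of DRF some large user has no task. By \eqref{selection}, only users without a task are ever selected. Under any tie-breaking policy, therefore, $g_A\leq1$ and $p_A-g_A\geq\ceil{\rho}-2$. Letting $\rho$ grow recovers the result of \cite{metin} that no constant upper bound exists.

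Now suppose that ties favour the larger dominant share, which is the convention in \cite{metin}. Then A is never selected. The first step selects a large user B, whose task fits because $\rho\leq c+1\leq2c\leq r$. Thus $g_A=0$ and $g_B=1$, and both bounds are attained in the same instance:
\[
\boxed{p_B-g_B=-1,\qquad p_A-g_A=\ceil*{\frac{ds^*}{ds_A}}-1.}
\]

\section{Discussion}
\label{discussion}

\subsection{Comparison with the Original Proof}
\label{comparison}

The proof in \cite[Section 6.3]{metin} follows the smallest allocated share $h=\min_i a_i\,ds_i$, and has four parts.

\begin{enumerate}
\item From the monotonicity of $h$, it derives the invariant $h\leq a_i\,ds_i\leq h+ds_i$.
\item From the feasibility of $a$, it derives $h\leq\lambda$.
\item At termination, it sums the invariant against the demands for the blocking resource $j_0$, treating the refused user separately. With the further estimate $\sum_i d_{ij_0}\leq ds^*\,T_{j_0}$, this gives $h>\lambda-ds^*$.
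\item It converts these inequalities into task counts.
\end{enumerate}

The first and third parts, which make up most of that proof, are absent from ours. The second survives as the infeasibility of $p+\mathbf{1}$, and the fourth as \eqref{rounding}. The work of the third part is done by the feasibility of $p$, which \cite{metin} proves in any case but does not use for the bounds. As a result, no demand or capacity appears in the proof in Section \ref{bounds}.

The saving depends on looking at the right step, which need not be the last. Take one resource of capacity $8$ and demands $1,4,4$, so that $p=\langle2,0,0\rangle$. If ties favour the larger dominant share, DRF serves both large users and then refuses the small user, who is still below her PDRF count. The comparison behind the upper bound applies at the first two steps, but not at the final one.

\subsection{Weighting and Stopping Policies}
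\label{policies}

The proof never uses the formula for $ds_i$. The theorem therefore holds with arbitrary positive numbers in place of the $ds_i$, provided that both algorithms use the same numbers and $ds^*$ is their maximum. This covers weighted dominant shares.

The stopping rule, which is the one assumed in \cite{metin}, does matter. Suppose that DRF were to discard a refused user and continue with the others. Task counts could only grow, so the upper bound would remain true, but the lower bound would fail. With one resource of capacity $11$ and demands $1$ and $4$, PDRF returns $\langle5,1\rangle$, whereas the modified algorithm returns $\langle7,1\rangle$.

\section{Conclusion}
\label{conclusion}

The Bound Theorem reduces to two facts about the DRF loop: a selected user never holds more than her PDRF count, and at some step the selected user holds exactly that count. The first gives the lower bound and the second the upper bound. Both follow from the selection rule and rounding, once we know that $p$ is feasible and $p+\mathbf{1}$ is not.

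\end{document}
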